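# Differentiating the Preconditioner in Gaussian Process Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A preconditioner reduces the variance of stochastic log-determinant estimates, and its derivative in the hyperparameters is used in the same way for the gradient. The existing guarantee for the gradient assumes that differentiation preserves the preconditioner's accuracy. We determine how much accuracy a rank-$\ell$ partial Cholesky preconditioner actually loses, uniformly over datasets and pivots. For the RBF kernel, differentiating in one coordinate's lengthscale amplifies the residual variances by at most $2\ell$. For all Gaussian scale mixtures the factor is $h_{\ell+2}^2-1$, where $h_m$ is the largest zero of the $m$-th Hermite polynomial. Both constants are optimal for every $\ell$. A shared lengthscale costs at most $8\ell$ in any dimension. These bounds make the gradient guarantee unconditional. Even so, the differentiated preconditioner can raise the variance from $O(1)$ to $\Theta(n^2)$. We show that a projected estimator avoids this and is nearly as precise as the forward pass, for every low-rank preconditioner.

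## 1 Introduction

Training a Gaussian process (GP) on $n$ points requires the log-determinant of a kernel matrix $\hat K$ and its derivative in each hyperparameter $\theta$. At scale, both are estimated from random vectors and iterative solves (Gardner et al., 2018).

**Preconditioners as Control Variates.** Wenger et al. (2022) evaluate $\log\det\hat P$ exactly for a preconditioner $\hat P\approx\hat K$ and estimate only the remainder. If a rank-$\ell$ preconditioner has relative error $g(\ell)$, the Monte Carlo error bound gains a factor $g(\ell)$. Differentiating this decomposition gives their estimator for the backward pass.

**The Gap in the Backward Pass.** Their bound for this estimator (their Theorem 3) assumes that the differentiated remainder also decays like $g(\ell)$. They justify such assumptions for analytic functions of $\hat K$, which does not cover derivatives in $\theta$. Some argument is needed, since a small error can have a large derivative. For the kernel $\cos(e^{-\theta}(x-y))$ on two points, one Cholesky step leaves the error $\sin^2 r$, where $r=e^{-\theta}|x-y|$. Its logarithmic derivative $-2r\cot r$ is unbounded near $r=\pi$. We therefore ask: *how accurate is the derivative of an accurate preconditioner?*

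**Contributions.** For the partial Cholesky preconditioner with arbitrary data and pivots, we find

- (a) *the exact worst-case cost of differentiation*, for the RBF kernel and for the class of Gaussian scale mixtures, together with a dimension-free bound for shared lengthscales (Theorem 1).

From this we obtain

- (b) *derivative versions of trace and Frobenius error bounds* (Theorem 2), and an unconditional guarantee for the backward pass (Theorem 3).

Accuracy alone does not ensure variance reduction. We give

- (c) *examples where the variance grows by a factor of order $n^2$* (Theorem 4), and
- (d) *a bound of the backward variance by the forward variance* for a projected estimator (Theorem 5).

## 2 Background

### 2.1 Gaussian Processes

Let $K$ be the kernel matrix of $x_1,\dots,x_n\in\mathbb R^d$, and let $\hat K=K+\sigma^2I$. The lengthscale $e^\theta$ acts on $q$ of the coordinates, collected in $x_i'\in\mathbb R^q$. One lengthscale per input dimension, as in Wenger et al. (2022), corresponds to $q=1$. We write $t_i=e^{-\theta}x_i'$, and a dot denotes $\partial/\partial\theta$.

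**Definition 1 (Gaussian Scale Mixture).** $K$ is a *Gaussian scale mixture* if

$$K_{ij}=\int_{[0,\infty)}\exp\left(-\tfrac12s^2|t_i-t_j|^2\right)C_{ij}(s)\,d\pi(s),$$

where the measure $\pi$ and the real matrices $C(s)\succeq0$ do not depend on $\theta$, and $\int\operatorname{tr}C\,d\pi<\infty$. It is of *RBF type* if $\pi$ is the point mass at $1$.

This class contains every continuous radial kernel that is positive definite in all dimensions (Schoenberg, 1938), including the RBF, Matérn and rational quadratic kernels. It is closed under sums and products. Observation noise can be absorbed into $C$.

### 2.2 Numerical Techniques

**Partial Cholesky.** Let $S$ be a set of $\ell\ge1$ pivots with $K_{SS}\succ0$, and put

$$P=K_{:,S}K_{SS}^{-1}K_{S,:},\qquad \hat P=P+\sigma^2I,\qquad R=K-P.$$

The entry $R_{ii}$ is the posterior variance at $x_i$ given the pivots. The pivots may be chosen by any rule. They are held fixed under differentiation, as they are in automatic differentiation of the factorization.

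**Stochastic Trace Estimation.** For standard Gaussian $z$, the estimate $z^\top Az$ of $\operatorname{tr}A$ has variance $2\|\operatorname{sym}A\|_F^2$, where $\operatorname{sym}A=(A+A^\top)/2$. For Rademacher $z$, the variance is smaller by $2\sum_iA_{ii}^2$. The forward and backward passes apply this estimate to

$$\Delta_{\log}=\log\big(\hat P^{-1/2}\hat K\hat P^{-1/2}\big),\qquad \Delta=\hat K^{-1}\dot K-\hat P^{-1}\dot P.$$

We study the Monte Carlo error, and treat solves and matrix functions as exact.

**Hermite Zeros.** Let $h_m$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_m$. The zeros of $\mathrm{He}_m$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. Row sums give $h_m^2\le4m-6$ for $m\ge2$. The sequence $h_m$ increases, and $h_m^2/(4m)\to1$ (Szegő, 1975).

## 3 The Derivative of a Cholesky Preconditioner

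### 3.1 Residual Variances

Our main result needs no assumption on the size of the dataset, the separation of its points or the conditioning of $K_{SS}$.

**Theorem 1 (Cost of Differentiation).** *Let $K$ be a Gaussian scale mixture. For all pivots and all $i$,*

$$\boxed{|\dot R_{ii}|\le b\,R_{ii}}$$

*holds with the following constants.*

- *(a) If $q=1$ and $K$ is of RBF type, then $b=2\ell$. Moreover $\dot R_{ii}\le0$.*
- *(b) If $q=1$, then $b=h_{\ell+2}^2-1\le4\ell+1$.*
- *(c) For every $q$, one may take $b=8\ell$.*

*For every $\ell$ and every pivoting rule, the constants in (a) and (b) cannot be lowered.*

*Proof.* See Section S3.1.

For $\ell=1,2,3$, the constants in (b) are $2$, $2+\sqrt6$ and $4+\sqrt{10}$. The loss in (a) is also typical: on average over the Cholesky steps, every dataset in a bounded interval nearly attains it.

**Proposition 1 (Typical Loss).** *Consider the RBF kernel on distinct points in an interval that is $D$ lengthscales long. Let $d_k$ be the residual variance at pivot $k+1$ after $k$ steps. Then for $m\le n$,*

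$$\frac1m\sum_{k=0}^{m-1}\left|\,2k-\frac{|\dot d_k|}{d_k}\right|\le\frac{D^2}2.$$

*Proof.* See Section S3.1.

**Comparison with Existing Results.** Theorem 1(b) rests on an inequality for exponential sums (Lemma S3). By Plancherel's theorem, its scalar case says that $\|U'\|_{L^2}\le h_{m+1}\|U\|_{L^2}$ for $U(y)=\sum_{j\le m}c_je^{-(y-a_j)^2}$. Erdélyi (2006) proved this with $c\sqrt m$ in place of $h_{m+1}$, for an unspecified absolute constant $c$. Combined with Lemma S1, his result would give the order $\ell$ in (b). To our knowledge, the exact constants, the dimension-free bound (c) and the connection to preconditioning are new.

As the lengthscale tends to infinity, the one-dimensional RBF residual is known to scale like $e^{-2\ell\theta}$ (see Barthelmé and Usevich, 2021). Part (a) says that this exponent is never exceeded, at any lengthscale or for any design.

The same argument limits how much any dataset can reveal about a lengthscale.

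**Corollary 1 (Fisher Information).** *If $q=1$, $K$ is of RBF type and $\hat K\succ0$, then*

$$\tfrac12\operatorname{tr}\big[(\hat K^{-1}\dot K)^2\big]\le n(n-1)^2.$$

*The bound is approached for $\sigma=0$ by equispaced points that coalesce.*

*Proof.* See Section S3.2.

### 3.2 Matrix Norms

Preconditioner quality is usually measured in the trace norm $\|\cdot\|_*$ or the Frobenius norm. Theorem 1 extends to both.

**Theorem 2 (Error of the Differentiated Preconditioner).** *For a Gaussian scale mixture and $b$ as in Theorem 1,*

$$\|\dot K-\dot P\|_*\le(b+2q)\|K-P\|_*,\qquad \|\dot K-\dot P\|_F\le\beta\|K-P\|_F,$$

*where $\beta=12\ell+4q+2\log n$. For the Matérn$(\nu)$ kernel, both factors may be replaced by $2\nu+d$.*

*Proof.* See Section S3.3.

Only accuracy at the current $\theta$ is required. Any convergence theorem for greedy or randomized pivoting therefore yields one for the derivative, and exponential rates remain exponential. The first bound is also computable, because $\|K-P\|_*=\operatorname{tr}R$ is available during the factorization.

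## 4 Consequences for GP Hyperparameter Optimization

From here on, $\sigma>0$.

### 4.1 Backward Pass

We can now supply the missing hypothesis of Wenger et al. (2022, Theorem 3).

**Theorem 3 (Unconditional Error Bound).** *Let $K$ be a Gaussian scale mixture and $\beta$ as in Theorem 2. Then*

$$\|\Delta\|_F\le\sigma^{-2}\big(\beta+\|\hat K^{-1}\dot K\|_2\big)\|K-P\|_F.$$

*With $p$ Gaussian or Rademacher vectors, the root-mean-square error of the backward pass is at most $\sqrt{2/p}$ times this bound.*

*Proof.* See Section S4.1.

Thus the assumed rate $g(\ell)$ holds for Matérn kernels, and the rate $(\ell+q+\log n)\,g(\ell)$ holds for every Gaussian scale mixture.

### 4.2 Variance Inflation

The quantity $\sigma^{-2}\|K-P\|_F$ can grow linearly in $n$ at fixed rank. The error of the estimator can grow just as fast.

**Theorem 4 (Preconditioning Can Add Variance).** *Fix $\ell\ge1$, $\sigma$ and $m\ge\ell+2$ distinct sites in $\mathbb R$. Use the RBF kernel and observe each site $N$ times, so that $n=mN$. For any $\ell$ pivots and Gaussian or Rademacher $z$, as $N\to\infty$,*

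$$\operatorname{Var}\big(z^\top\hat K^{-1}\dot Kz\big)=O(1),\qquad \operatorname{Var}\big(z^\top\Delta z\big)=\Theta(n^2).$$

*Proof.* See Section S4.2.

The cause is that the range of $P$ rotates with $\theta$, and $\hat P^{-1}$ multiplies the rotating component by $\sigma^{-2}$. The effect persists when the sites are close together, in which case $\|K-P\|_F/\|\hat K\|_F$ is as small as desired. This is consistent with the conditional bound of Wenger et al., but the constant in its hypothesis must then grow at least linearly in $n$.

### 4.3 A Projected Estimator

The rotation can be avoided by using only the range of the preconditioner. In this subsection, $P\succeq0$ is arbitrary and need not be differentiable.

> **Algorithm 1: Projected Backward Pass**
>
> **Input:** $\hat K$, $\dot K$, a basis $V$ of $\operatorname{range}P$, and a number of samples $p$.
>
> 1. Set $W\gets(V^\top\hat KV)^{-1}$.
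> 2. For $i=1,\dots,p$, draw $y_i\sim\mathcal N(0,\hat K)$ and set $u_i\gets\hat K^{-1}y_i-VWV^\top y_i$.
> 3. Return $\operatorname{tr}(WV^\top\dot KV)+\frac1p\sum_iu_i^\top\dot Ku_i$.

**Theorem 5 (Backward Variance from Forward Variance).** *Algorithm 1 is unbiased for $\operatorname{tr}(\hat K^{-1}\dot K)$. Its variance does not increase when $\operatorname{range}P$ grows, and is at most that of the unpreconditioned estimator with $p$ Gaussian vectors. Let $v=\|\Delta_{\log}\|_F$, so that the forward pass with Gaussian vectors has variance $2v^2/p$. For a Gaussian scale mixture,*

$$\boxed{\operatorname{Var}\le\gamma^2\cdot\frac{2v^2}{p}},\qquad \gamma=4q+4\log_+\frac{\operatorname{tr}K}{\sigma^2v},$$

*where $\log_+=\max(\log,0)$ and the bound is read as zero if $v=0$. For Matérn$(\nu)$ one may take $\gamma=2\nu+d$. In all cases $v\le\sigma^{-2}\|K-P\|_F$.*

*Proof.* See Section S4.3.

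Up to the logarithm in $\gamma$, the rates that Wenger et al. derive for truncated SVD, Nyström and Fourier feature preconditioners therefore hold for the gradient too.

**Computational Complexity.** For rank $\ell$, the deterministic term needs $\ell$ products with each of $\hat K$ and $\dot K$, and $O(n\ell^2)$ further work. Each sample needs one solve, one product with $\dot K$ and one Gaussian draw. The draw can be computed by preconditioned Lanczos (Chow and Saad, 2014). The vectors $u_i$ serve all hyperparameters.

### 4.4 Related Work

Cortinovis and Toni (2026) and Kaminetz and Webber (2026) bound the variance of the preconditioned forward pass. Singh et al. (2026) study gradients of Lanczos quadratic forms. Algorithm 1 combines two known devices: inexact deflation by an oblique projector (see Frommer and Ramirez-Hidalgo, 2022) and symmetrized probes (Stein et al., 2013; Lin et al., 2024). Our contribution there is the comparison with the forward variance.

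Karvonen and Oates (2026) and Pramanick and Karvonen (2026) work with bounds on the size of the RBF posterior variance, whereas we bound its derivative. Lengthscale estimation for this kernel is analyzed asymptotically by Xu and Stein (2017) and Qaqish et al. (2026). Erdélyi et al. (2020) applied inequalities for exponential sums to kernel approximation by random features. Lemma S2 was suggested by trace estimates for self-commutators (Berger and Shaw, 1973). Lemma S3 is a Gaussian analogue of the numerical radius bound of Haagerup and de la Harpe (1992).

## 5 Conclusion

For Gaussian scale mixtures, an accurate Cholesky preconditioner has an accurate derivative. The worst-case loss is linear in the rank, with exact constants for a single coordinate. Using that derivative as a control variate can nevertheless add variance, and projection removes this risk.

We have not determined the best constant for a shared lengthscale, nor whether the $\log n$ in Theorem 2 is needed. The results are theoretical, and Algorithm 1 remains to be tested numerically.

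# Supplementary Material

Section S1 reduces the problem to exponential sums, and Section S2 proves the inequalities we need for them. Sections S3 and S4 prove the results of Sections 3 and 4.

## S1 Reduction to Exponential Sums

Let $\omega\sim\mathcal N(0,I_q)$. An *exponential sum with $m$ terms* is a function $u(\omega)=\sum_{j\le m}e^{\mathrm i\omega^\top t_j}\phi_j$ with real frequencies $t_j$ and complex coefficient vectors $\phi_j$. We repeatedly use Gaussian integration by parts, $\mathbb E[\omega_jF]=\mathbb E[\partial_jF]$.

Write $C(s)$ as the Gram matrix of real vectors $\phi_j(s)$. For $c\in\mathbb R^n$, set

$$u_{c,s}(\omega)=\sum_jc_je^{\mathrm is\omega^\top t_j}\phi_j(s).$$

For an even integrable weight $w$, define the real symmetric matrix $K[w]$ by

$$c^\top K[w]c=\int\mathbb E\big[w(\omega)|u_{c,s}(\omega)|^2\big]\,d\pi(s).$$

It is positive semidefinite when $w\ge0$. For $r=s(t_i-t_j)$ we have $\dot r=-r$, and

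$$\mathbb E\,e^{\mathrm i\omega^\top r}=e^{-|r|^2/2},\qquad \mathbb E\big[(q-|\omega|^2)e^{\mathrm i\omega^\top r}\big]=|r|^2e^{-|r|^2/2}=\partial_\theta e^{-|r|^2/2}.$$

Hence

$$K=K[1],\qquad \dot K=qK-K[|\omega|^2].\tag{S1}$$

The next lemma is the envelope theorem applied to the kriging weights.

**Lemma S1 (Derivative of the Residual).** *There is a matrix $T$ with at most $\ell+1$ nonzero entries per column such that $R=T^\top KT$ and $\dot R=T^\top\dot KT$.*

*Proof.* Let $E_S$ consist of the columns of $I$ indexed by $S$, and put $T=I-E_SK_{SS}^{-1}K_{S,:}$. Then $E_S^\top KT=0$, so $T^\top KT=KT=R$. The columns of $\dot T$ lie in the range of $E_S$. Thus $\dot T^\top KT=0$, and the product rule leaves only $T^\top\dot KT$. ∎

## S2 Inequalities for Exponential Sums

### S2.1 One Variable

Let $q=1$ and $\langle u,v\rangle=\mathbb E[v^*u]$. Take linearly independent functions $e_j=e^{\mathrm i\omega t_j}\phi_j$, and let $\mathcal V_m=\operatorname{span}(e_1,\dots,e_m)$. This space is closed under differentiation.

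Let $\Omega_m$ be multiplication by $\omega$ followed by orthogonal projection onto $\mathcal V_m$. It is Hermitian on $\mathcal V_m$. Denote its eigenvalues by $\lambda_1,\dots,\lambda_m$ and orthonormal eigenvectors by $v_1,\dots,v_m$.

**Lemma S2 (Adding One Frequency).**

*(i) Each $r_j=(\omega-\lambda_j)v_j$ is a unit vector orthogonal to $\mathcal V_m$.*

*(ii) Let $f\in\mathcal V_{m+1}$ be a unit vector orthogonal to $\mathcal V_m$, and let $\alpha_j=\langle\omega f,v_j\rangle$. Then $|\alpha_j|\le1$ and*

$$\langle\omega f,f\rangle=0,\qquad \mathbb E[(\omega^2-1)|f|^2]=2|\alpha|^2,\qquad \|f'\|^2=t_{m+1}^2+|\alpha|^2.$$

*Proof.* (i) The eigenvalue equation says that $r_j\perp\mathcal V_m$. In particular, $r_j$ is orthogonal to $v_j$ and $v_j'$. Integration by parts gives

$$\|r_j\|^2=\mathbb E\big[\omega(\omega-\lambda_j)|v_j|^2\big]=\mathbb E|v_j|^2+2\operatorname{Re}\langle r_j,v_j'\rangle=1.$$

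(ii) Since $f\perp v_j$, we have $\alpha_j=\langle f,r_j\rangle$, so $|\alpha_j|\le1$. The function $g=f'-\mathrm it_{m+1}f$ has no $e_{m+1}$ term and lies in $\mathcal V_m$. Therefore

$$\langle\omega f,f\rangle=2\operatorname{Re}\langle f',f\rangle=0,\qquad \|f'\|^2=t_{m+1}^2+\|g\|^2.$$

For $v\in\mathcal V_m$ we have $\langle\omega f,v\rangle=\langle f',v\rangle+\langle f,v'\rangle=\langle g,v\rangle$. This shows $\|g\|=|\alpha|$. Finally,

$$\mathbb E[(\omega^2-1)|f|^2]=2\operatorname{Re}\langle\omega f,f'\rangle=2\operatorname{Re}\langle\omega f,g\rangle=2\|g\|^2.\qquad∎$$

Write $\lambda\prec\eta$ if $\lambda$ is a convex combination of permutations of $\eta$. Equivalently, the totals agree and each sum of the $k$ largest entries of $\lambda$ is at most that of $\eta$. The sum of the $k$ largest eigenvalues is a convex function of a Hermitian matrix. Hence the Hermitian matrices with spectrum $\prec\eta$ form a convex set (Bhatia, 1997, Chapters II–III).

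**Lemma S3 (Hermite Majorization).** *Let $\eta^{(m)}$ be the vector of zeros of $\mathrm{He}_m$. The spectrum of $\Omega_m$ satisfies $\lambda\prec\eta^{(m)}$. Every exponential sum $u$ with at most $m$ terms satisfies*

$$\big|\mathbb E[\omega|u|^2]\big|\le h_m\,\mathbb E|u|^2,\qquad \mathbb E[\omega^2|u|^2]\le h_{m+1}^2\,\mathbb E|u|^2.\tag{S2}$$

*The second constant is optimal, already for scalar sums.*

*Proof.* Define

$$A(\lambda,\alpha)=\begin{pmatrix}\operatorname{diag}\lambda&\alpha\\ \alpha^\top&0\end{pmatrix}.$$

The characteristic polynomial of $A(\eta^{(m)},\mathbf 1)$ is

$$\mathrm{He}_m(x)\Big(x-\sum_j\frac1{x-\eta_j^{(m)}}\Big)=x\,\mathrm{He}_m(x)-\mathrm{He}_m'(x)=\mathrm{He}_{m+1}(x).$$

Suppose $\lambda\prec\eta^{(m)}$ and $\alpha\in[-1,1]^m$. Then $A(\lambda,\alpha)$ is a convex combination of matrices $A(\eta',\varepsilon)$, where $\eta'$ is a permutation of $\eta^{(m)}$ and $\varepsilon\in\{\pm1\}^m$. Each of these is similar to $A(\eta^{(m)},\mathbf 1)$ through a signed permutation. Thus

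$$\operatorname{spec}A(\lambda,\alpha)\prec\eta^{(m+1)}.\tag{S3}$$

We have $\Omega_1=0$. Choose the phases of the $v_j$ so that $\alpha_j\ge0$ in Lemma S2. In the basis $v_1,\dots,v_m,f$, the matrix of $\Omega_{m+1}$ is then $A(\lambda,\alpha)$ with $\alpha\in[0,1]^m$. Induction using (S3) proves the majorization.

For (S2), we may discard linearly dependent terms, because $h_m$ increases. The first inequality follows from $|\lambda_j|\le h_m$. For the second, write $u=\sum_jc_jv_j$, so that $\omega u=\sum_jc_j\lambda_jv_j+\sum_jc_jr_j$. Lemma S2(i) and (S3) give

$$\|\omega u\|^2\le\sum_j\lambda_j^2|c_j|^2+\Big(\sum_j|c_j|\Big)^2=\Big|A(\lambda,\mathbf 1)\,(|c_1|,\dots,|c_m|,0)^\top\Big|^2\le h_{m+1}^2\|u\|^2.$$

For optimality, take the polynomial $Q=\mathrm{He}_{m+1}/(\omega^2-h_{m+1}^2)$, of degree $m-1$. By orthogonality,

$$\mathbb E[(\omega^2-h_{m+1}^2)Q^2]=\mathbb E[\mathrm{He}_{m+1}Q]=0.$$

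Put $\omega_\delta=(e^{\mathrm i\delta\omega}-1)/(\mathrm i\delta)$. Then $Q(\omega_\delta)$ is an exponential sum with frequencies $0,\delta,\dots,(m-1)\delta$. We have $|\omega_\delta|\le|\omega|$, and $\omega_\delta\to\omega$ as $\delta\to0$. By dominated convergence, $Q(\omega_\delta)$ approaches equality in the second inequality of (S2). ∎

### S2.2 Several Variables

**Lemma S4 (Dimension-free Bound).** *For any $q$ and $\ell\ge0$, an exponential sum $u$ with at most $\ell+1$ terms satisfies*

$$-\ell\,\mathbb E|u|^2\le\mathbb E\big[(|\omega|^2-q)|u|^2\big]\le8\ell\,\mathbb E|u|^2.$$

*Proof.* Let $F=|u|^2$, normalized so that $\mathbb EF=1$, and call the middle term $\mathcal D$. Integration by parts gives $\mathcal D=\mathbb E[\nabla^2F]$, where $\nabla^2$ is the Laplacian. If $F$ is constant, there is nothing to prove.

Otherwise $\ell\geq1$. The function $F$ depends only on the projection of $\omega$ onto the span of the frequency differences, so we may assume $q\le\ell$. The lower bound follows at once.

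For the upper bound, let $\xi,\zeta$ be independent standard Gaussian vectors, and put

$$G(\xi)=\mathbb E_\zeta F\big(\tfrac12\xi+\tfrac{\sqrt3}2\zeta\big).$$

Then $\mathbb EG=1$. For a unit vector $e$, integration by parts gives

$$\partial_eG(\xi)=\tfrac1{\sqrt3}\,\mathbb E_\zeta\Big[(e^\top\zeta)\,F\big(\tfrac12\xi+\tfrac{\sqrt3}2\zeta\big)\Big].$$

Condition on the components of $\zeta$ orthogonal to $e$. Then $u$ becomes an exponential sum in $e^\top\zeta$ with at most $\ell+1$ terms. By (S2) and $h_{\ell+1}^2\le4\ell$, we get $|\nabla G|\le\sqrt{4\ell/3}\,G$.

Let $y=\mathcal D/4$. Then $y=\mathbb E[\nabla^2G]=\mathbb E[\xi^\top\nabla G]=\mathbb E[|\xi|^2G]-q$. By Cauchy–Schwarz,

$$y^2\le\tfrac{4\ell}3\,\mathbb E[|\xi|^2G]\le\tfrac{4\ell}3(\ell+y).$$

This reads $(3y+2\ell)(y-2\ell)\le0$. Hence $y\le2\ell$ and $\mathcal D\le8\ell$. ∎

**Lemma S5 (Frequency Truncation).** *Let $T$ have at most $\ell+1$ nonzero entries per column, where $\ell\ge0$, and let $A=T^\top KT$. For every matrix $X$ and every $\rho\ge1$,*

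$$\|X^\top T^\top\dot KTX\|_F\le\big(12\ell+\tfrac52q+4\log\rho\big)\|X^\top AX\|_F+\frac{3}{2\rho}\|X\|_2^2\operatorname{tr}A.$$

*Proof.* Put $a=q+8\ell$. For an exponential sum $u$ with at most $\ell+1$ terms, let $Z(y)=\int|u|^2e^{-y|\omega|^2/2}\,d\omega$. Lemma S4 applied to $u(\cdot/\sqrt y)$ gives $-2yZ'(y)\le aZ(y)$. Hence $Z(\frac12)\le2^{a/2}Z(1)$, that is,

$$\mathbb E\big[e^{|\omega|^2/4}|u|^2\big]\le2^{a/2}\,\mathbb E|u|^2.$$

Set $\tau=2a\log2+4\log\rho$ and $\Gamma=T^\top K[(|\omega|^2-\tau)_+]T\succeq0$. Since $x_+\le\frac32e^{x/4}$, applying the last display to each column of $T$ gives $\operatorname{tr}\Gamma\le\frac3{2\rho}\operatorname{tr}A$. Moreover,

$$0\preceq T^\top K[|\omega|^2]T\preceq\tau A+\Gamma.$$

On positive semidefinite matrices, the Frobenius norm is monotone and at most the trace. By (S1), the left side of the claim is therefore at most

$$(q+\tau)\|X^\top AX\|_F+\|X\|_2^2\operatorname{tr}\Gamma.$$

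It remains to use $2\log2<\frac32$. ∎

## S3 The Derivative of a Cholesky Preconditioner

### S3.1 Residual Variances

*Proof of the bounds in Theorem 1.* Let $c$ be column $i$ of the matrix $T$ in Lemma S1. By (S1),

$$R_{ii}=\int\mathbb E|u_{c,s}|^2\,d\pi,\qquad -\dot R_{ii}=\int\mathbb E\big[(|\omega|^2-q)|u_{c,s}|^2\big]\,d\pi.$$

Each $u_{c,s}$ has at most $\ell+1$ terms. Lemma S4 gives (c). For $q=1$, Lemma S3 gives

$$-R_{ii}\le-\dot R_{ii}\le(h_{\ell+2}^2-1)R_{ii}.$$

This proves (b), because $h_{\ell+2}^2\ge3$.

In case (a), $K$ is the Gram matrix of the functions $e_j=e^{\mathrm i\omega t_j}\phi_j(1)$. Those indexed by $S$ are linearly independent, and $u_{c,1}$ is the component of $e_i$ orthogonal to their span. If it vanishes, then $R_{ii}=\dot R_{ii}=0$. Otherwise, Lemma S2 with $m=\ell$ and $f=u_{c,1}/\|u_{c,1}\|$ gives

$$-\dot R_{ii}/R_{ii}=2|\alpha|^2\in[0,2\ell].\qquad∎$$

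*Proof of Proposition 1.* Order the points by pivot, and translate them so that $|t_j|\le D/2$. Let $f_0,\dots,f_{m-1}$ be the Gram–Schmidt orthonormalization of the scalar functions $e^{\mathrm i\omega t_j}$. By Lemma S2,

$$|\dot d_k|/d_k=2\|f_k'\|^2-2t_{k+1}^2\le2k.$$

Let $w_j=\sum_k|\langle f_k,\mathrm{He}_j/\sqrt{j!}\rangle|^2$. Bessel's inequality gives $w_j\le1$, and Parseval's identity gives $\sum_jw_j=m$. Since $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$,

$$\sum_k\|f_k'\|^2=\sum_{j\ge0}jw_j\ge0+1+\dots+(m-1).$$

The nonnegative terms $2k-|\dot d_k|/d_k$ therefore sum to at most $2\sum_{j\le m}t_j^2\le mD^2/2$. ∎

*Proof of optimality in Theorem 1.* For (a), apply Proposition 1 with $n=m=\ell+1$ and $D\to0$. For every pivot order, $|\dot d_\ell|/d_\ell\to2\ell$.

For (b), fix $\epsilon>0$. Lemma S3 provides an RBF matrix $K_0\succ0$ on $\ell+1$ points and a unit vector $c$ with

$$-c^\top\dot K_0c>(h_{\ell+2}^2-1-\epsilon)\,c^\top K_0c.$$

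The matrices are real symmetric, so $c$ may be taken real. After a small perturbation, all its entries are nonzero.

Hold $c$ fixed and set $K=K_0+M(I-cc^\top)$. This is an RBF kernel plus a linear kernel in further coordinates, and it satisfies Definition 1 with atoms at $s=1$ and $s=0$.

Let $i$ be whichever index is not a pivot. Column $i$ of $T$ is the minimizer $a$ of $a^\top Ka$ subject to $a_i=1$. Comparison with $c/c_i$ gives

$$a^\top K_0a+M|(I-cc^\top)a|^2=R_{ii}\le c^\top K_0c/c_i^2.$$

As $M\to\infty$, this forces $a\to c/c_i$ and $R_{ii}\to c^\top K_0c/c_i^2$. Also $\dot R_{ii}=a^\top\dot K_0a\to c^\top\dot K_0c/c_i^2$. So $-\dot R_{ii}/R_{ii}>h_{\ell+2}^2-1-\epsilon$ for large $M$, for each of the finitely many choices of $i$. ∎

### S3.2 Fisher Information

*Proof of Corollary 1.* The matrix $\hat K$ is of RBF type, with $C+\sigma^2I$ in place of $C$. It is therefore the Gram matrix of $n$ independent functions $e_j$. By (S1), $\operatorname{tr}[(\hat K^{-1}\dot K)^2]$ is the squared Frobenius norm of the form $\langle(\omega^2-1)u,v\rangle$ in any orthonormal basis of $\mathcal V_n$.

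In the basis $v_j$, Lemma S2 shows that the diagonal entries are $\lambda_j^2$. The other entries are $\langle r_j,r_k\rangle$, of modulus at most one. By Lemma S3 and convexity,

$$\operatorname{tr}\big[(\hat K^{-1}\dot K)^2\big]\le\sum_j(\eta_j^{(n)})^4+n(n-1).$$

Newton's identities for $\mathrm{He}_n=x^n-\binom n2x^{n-2}+3\binom n4x^{n-4}-\cdots$ give $\sum_j(\eta_j^{(n)})^4=n(n-1)(2n-3)$. The total is $2n(n-1)^2$.

Now take $\sigma=0$ and $t_j=(j-1)\delta$. As $\delta\to0$, the basis $1,\omega_\delta,\dots,\omega_\delta^{n-1}$ of $\mathcal V_n$ tends to the monomials, and both forms converge by dominated convergence. In the normalized Hermite basis, the limiting form has diagonal entries $2k$ and second off-diagonal entries $\sqrt{(k+1)(k+2)}$. Its squared Frobenius norm is

$$4\sum_{k=0}^{n-1}k^2+2\sum_{k=0}^{n-3}(k+1)(k+2)=2n(n-1)^2.\qquad∎$$

### S3.3 Matrix Norms

*Proof of Theorem 2.* By (S1) and Lemma S1, $qR-\dot R\succeq0$. Theorem 1 then gives

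$$\|\dot R\|_*\le q\operatorname{tr}R+\operatorname{tr}(qR-\dot R)\le(b+2q)\operatorname{tr}R.$$

For the Frobenius norm, apply Lemma S5 with $X=I$ and $\rho=\sqrt n$. Then use $\operatorname{tr}R\le\sqrt n\|R\|_F$ and $\frac52q+\frac32\le4q$.

For Matérn kernels, the standard comparison of spectral densities suffices. After absorbing the other lengthscales, the spectral density is proportional to

$$e^{q\theta}\big(2\nu+e^{2\theta}|\xi'|^2+|\xi''|^2\big)^{-\nu-d/2},\qquad \xi'\in\mathbb R^q,\ \xi''\in\mathbb R^{d-q}.$$

Its logarithmic derivative lies in $[q-2\nu-d,\,q]$. Therefore

$$\pm\dot K\preceq(2\nu+d)K,\tag{S4}$$

and Lemma S1 gives $\pm\dot R\preceq(2\nu+d)R$.

In general, $\pm B\preceq A$ implies $\|B\|_*\le\operatorname{tr}A$, as one sees in an eigenbasis of $B$. It also implies $\|B\|_F\le\|A\|_F$, because $\operatorname{tr}[(A-B)(A+B)]\ge0$. ∎

## S4 GP Hyperparameter Optimization

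### S4.1 Backward Pass

*Proof of Theorem 3.* Since $\hat P=\hat K-R$,

$$\hat P\Delta=(\hat K-R)\hat K^{-1}\dot K-\dot P=\dot R-R\hat K^{-1}\dot K.$$

Take Frobenius norms, and use $\|\hat P^{-1}\|_2\le\sigma^{-2}$ and Theorem 2. The estimator is unbiased and has variance at most $2\|\Delta\|_F^2/p$. ∎

### S4.2 Variance Inflation

*Proof of Theorem 4.* The pivots lie at distinct sites, since $K_{SS}\succ0$. There are finitely many choices of these sites, so fix one. Let $K_0\succ0$ and $P_0$ be the $m\times m$ matrices for the sites alone.

Put $J=I_m\otimes\mathbf 1_N/\sqrt N$, which has orthonormal columns, and $\epsilon=\sigma^2/N$. Then $K=NJK_0J^\top$ and $P=NJP_0J^\top$, so

$$\hat K^{-1}\dot K=J(K_0+\epsilon I)^{-1}\dot K_0J^\top,\qquad \hat P^{-1}\dot P=J(P_0+\epsilon I)^{-1}\dot P_0J^\top.$$

The first matrix has bounded Frobenius norm, which proves the first claim.

Let $\Pi_0$ be the orthogonal projector onto $\ker P_0$. Then $\epsilon(P_0+\epsilon I)^{-1}\to\Pi_0$. Thus $\Delta=J\Delta_0J^\top$ with $\epsilon\Delta_0\to-B$, where $B=\Pi_0\dot P_0$. Writing $L=(K_0)_{:,S}$ and using $\Pi_0L=0$, we find

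$$B=\Pi_0\dot L\,(K_0)_{SS}^{-1}L^\top.$$

In particular $B^2=0$, so $\|\operatorname{sym}B\|_F^2=\frac12\|B\|_F^2$.

Suppose $B=0$. Since $L^\top$ has full row rank, every column of $\dot L$ then lies in the range of $L$. Let $a_1,\dots,a_\ell$ be the scaled pivot sites. Using the first column and multiplying by $e^{t^2/2}$, we obtain a function

$$\big((t-a_1)^2+c_1\big)e^{a_1t}+\sum_{j\ge2}c_je^{a_jt}$$

that vanishes at all $m\ge\ell+2$ scaled sites. Apply $\prod_{j\ge2}(\partial_t-a_j)$. By Rolle's theorem, each factor lowers the number of distinct real zeros by at most one. The result is $e^{a_1t}$ times a nonzero quadratic, yet it has at least three zeros. This contradiction shows $B\ne0$.

For Gaussian $z$, the variance is therefore $(1+o(1))\|B\|_F^2N^2/\sigma^4$. For Rademacher $z$, it is smaller by $2\sum_i\Delta_{ii}^2=\frac2N\sum_j(\Delta_0)_{jj}^2=O(N)$. ∎

### S4.3 The Projected Estimator

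*Proof of Theorem 5.* Let $\Pi=I-\hat K^{1/2}VWV^\top\hat K^{1/2}$. This is the orthogonal projector onto $\hat K^{-1/2}\ker P$. Put $X=\hat K^{-1/2}\Pi$, so that

$$XX^\top=\hat K^{-1}-VWV^\top,\qquad \|X\|_2^2\le\sigma^{-2}.$$

Each $u_i$ equals $Xz_i$ for the standard Gaussian vector $z_i=\hat K^{-1/2}y_i$. The estimator is therefore unbiased, and

$$\operatorname{Var}=\tfrac2p\|X^\top\dot KX\|_F^2=\tfrac2p\big\|\Pi\hat K^{-1/2}\dot K\hat K^{-1/2}\Pi\big\|_F^2.$$

Enlarging $\operatorname{range}P$ shrinks the range of $\Pi$, which cannot increase this norm. For $\Pi=I$, its square is

$$\operatorname{tr}\big[(\hat K^{-1}\dot K)^2\big]\le\|\operatorname{sym}(\hat K^{-1}\dot K)\|_F^2.$$

This proves the comparison with the unpreconditioned estimator.

Next we show that $Y=X^\top KX\succeq0$ satisfies $\|Y\|_F\le v$. Take a nonzero $w\in\ker P$ and let $y=\hat K^{-1/2}w$. By Cauchy–Schwarz and $\hat P^{-1}w=\sigma^{-2}w$,

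$$\frac{y^\top Yy}{y^\top y}=1-\sigma^2\frac{w^\top\hat K^{-2}w}{w^\top\hat K^{-1}w}\le1-\sigma^2\frac{w^\top\hat K^{-1}w}{w^\top w}=1-\frac{w^\top\hat K^{-1}w}{w^\top\hat P^{-1}w}.$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\hat P^{-1}\hat K$. By Courant–Fischer, the $j$-th largest eigenvalue of $Y$ on the range of $\Pi$ is at most $1-1/\mu_j\le\log\mu_j$. The remaining eigenvalues of $Y$ vanish. Hence $\|Y\|_F^2\le\sum_j\log^2\mu_j=v^2$.

For Matérn kernels, (S4) now gives $\|X^\top\dot KX\|_F\le(2\nu+d)v$. For a general Gaussian scale mixture, apply Lemma S5 with $T=I$, $\ell=0$ and $\rho=\max\{1,\operatorname{tr}K/(\sigma^2v)\}$. This gives

$$\|X^\top\dot KX\|_F\le\big(\tfrac52q+4\log\rho+\tfrac32\big)v\le\gamma v.$$

If $v=0$, let $\rho\to\infty$ instead.

Finally, $\log^2\mu\le(\mu-1)^2/\mu$ for $\mu>0$. Therefore

$$v^2\le\operatorname{tr}\big[\hat P^{-1}(K-P)\hat K^{-1}(K-P)\big]\le\sigma^{-4}\|K-P\|_F^2.\qquad∎$$
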